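\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\Div}{\mathrm{Diversity}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{One Proof for Three Greedy Diversity Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A diverse set of graphs can be obtained by picking graphs greedily from a large pool. \citet{velikonivtsev2024} show that this loses at most a factor of $2$ for the Average and Bottleneck measures and at most a factor of $2^\gamma$ for Energy. Their proof has a separate argument for each measure. In this paper, we obtain the whole theorem from one chain of two inequalities. First, we write the three measures in a common form. Then, we order the optimal set by the nearest-point rule previously used for Energy and compare the two sets term by term. No induction on the optimum, diameter estimate, or packing argument is needed. The proof applies whether or not a graph may be picked twice. In particular, it covers Average without repetitions, where earlier proofs use linear programs or a weighted combination of several inequalities.
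\end{abstract}

\section{Introduction}

Testing a graph algorithm calls for instances that differ from each other as much as possible. To construct such instances, \citet{velikonivtsev2024} fix a graph distance, aggregate the pairwise distances into a diversity measure, and optimize this measure. Their main theoretical result (Theorem~C.1 in their paper) concerns the greedy algorithm: for the Average, Bottleneck, and Energy measures, its output is within an explicit constant factor of the best subset of a given pool.

The three guarantees look alike, but their known proofs do not. Bottleneck is handled by counting disjoint balls, a bound that goes back to \citet{tamir1991} and \citet{ravi1994}. For Energy, \citet{velikonivtsev2024} use an induction in which greedy elements are paired with nearby optimal ones. For Average, they use another induction, based on the two ends of a diameter, which requires that a graph can be picked more than once. If repetitions are forbidden, the bound for Average was an open question for a number of years. It was settled by \citet{birnbaum2009} with factor-revealing linear programs and reproved by \citet{borodin2017}. We review these arguments in Appendix~\ref{app:related}.

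We show that the pairing alone is enough for all of this. The pairing itself is not ours: besides the Energy proof just mentioned, it appears in the study of greedy orderings of ultrametric spaces~\citep{grinberg2021,krachun2023}. Our contribution is to notice that, when applied once to the whole run of the algorithm, it makes the arguments for Average and Bottleneck unnecessary, together with the induction and the base case for Energy.

In summary, the full theorem follows from one use of the triangle inequality and one use of the greedy rule. The proof is given in Section~\ref{sec:greedy} and relies on no external results.

\section{Defining the selection problem}\label{sec:problem}

\subsection{Problem setup}

We are given a finite pool of graphs $\hat S$ and an integer $N$ with $2 \le N \le |\hat S|$. The distance $D$ on $\hat S$ is non-negative and symmetric, satisfies $D(G,G)=0$, and obeys the triangle inequality.\footnote{All three arguments of \citet{velikonivtsev2024} use the triangle inequality, and it cannot be dropped. Take $N=2$ and three elements with $D(x,y)=D(x,z)=1$ and $D(y,z)$ large, and start the greedy algorithm from $x$.} Different graphs may be at distance zero, as happens for distances based on graph descriptors. The goal is to select $N$ graphs with the largest diversity.

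\subsection{Measuring diversity}

In this section, we put the three measures into one form. We omit the positive normalizing factors that depend only on $N$, since they change neither the algorithm nor the bounds. Each measure is then
\begin{equation}\label{eq:div}
\Div(\{G_1,\dots,G_N\}) = \bigoplus_{j=2}^{N}\, \bigoplus_{i<j} \varphi\bigl(D(G_i,G_j)\bigr),
\end{equation}
where the operation $\bigoplus$ and the function $\varphi$ are listed in Table~\ref{tab:measures}. For Energy, we set $\varphi(0)=-\infty$. The value $+\infty$ never occurs, so all sums are well defined.

\begin{table}[h]
\centering
\caption{Diversity measures and their constants}
\label{tab:measures}
\vspace{4pt}
\begin{tabular}{lccc}
\toprule
Measure & $\bigoplus$ & $\varphi(t)$ & $\lambda$ \\
\midrule
Average & sum & $t$ & $1/2$ \\
Bottleneck & minimum & $t$ & $1/2$ \\
Energy$(\gamma)$, $\gamma>0$ & sum & $-t^{-\gamma}$ & $2^\gamma$ \\
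\bottomrule
\end{tabular}
\end{table}

In each row, $\varphi$ is increasing and $\varphi(t/2)=\lambda\varphi(t)$. Both the sum and the minimum preserve non-strict inequalities and commute with multiplication by $\lambda>0$. The proof needs nothing else about the measures.

\section{Greedy algorithm}\label{sec:greedy}

\paragraph{Algorithm}
The first graph $A_1\in\hat S$ is arbitrary (for instance, random). At step $j=2,\dots,N$, the algorithm picks as $A_j$ a candidate $G$ that maximizes the \emph{fitness}
\[
f_j(G) = \bigoplus_{i<j} \varphi\bigl(D(A_i,G)\bigr),
\]
with ties broken arbitrarily. The \emph{candidates} are the graphs of $\hat S$ not picked so far or, if repetitions are allowed, all graphs of $\hat S$. The output is the set (or multiset) $S=\{A_1,\dots,A_N\}$.

\paragraph{Analysis}
The following theorem holds for both versions of the algorithm. Recall that Energy is negative, which is why its constant exceeds one.

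\begin{theorem}[\citealp{velikonivtsev2024}]\label{thm:main}
Let $S$ be an output of the greedy algorithm and let $\bar S$ be any $N$-element subset of $\hat S$, in particular the most diverse one. Then
\begin{align*}
&\Div(S) \ge \tfrac12\, \Div(\bar S) && \text{for Average and Bottleneck},\\
&\Div(S) \ge 2^\gamma\, \Div(\bar S) && \text{for Energy}(\gamma).
\end{align*}
\end{theorem}

\begin{proof}
Each time the algorithm picks a graph $A_i$, cross out a remaining element of $\bar S$ nearest to $A_i$ ($A_i$ itself, if it is among them) and call it $C_i$. This lists $\bar S$ as $C_1,\dots,C_N$. A picked graph never stays among the remaining ones, so $C_j$ is a candidate at step $j$, and hence $f_j(A_j)\ge f_j(C_j)$ for $j \ge 2$.

For $i<j$, the element $C_j$ still remained when $C_i$ was chosen as the nearest to $A_i$, so
\begin{equation}\label{eq:half}
D(C_i,C_j) \le D(C_i,A_i)+D(A_i,C_j) \le 2D(A_i,C_j).
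\end{equation}
Using first the greedy choice and then~\eqref{eq:half}, we get
\begin{align*}
\Div(S) = \bigoplus_{j=2}^{N} f_j(A_j)
&\ge \bigoplus_{j=2}^{N}\,\bigoplus_{i<j} \varphi\bigl(D(A_i,C_j)\bigr) \\
&\ge \bigoplus_{j=2}^{N}\,\bigoplus_{i<j} \varphi\bigl(\tfrac12 D(C_i,C_j)\bigr)
= \lambda\,\Div(\bar S). \qedhere
\end{align*}
\end{proof}

\section{Conclusion}

In this work, we reduce the three greedy guarantees to a single fact: \emph{the greedy set is at least as diverse as any other set of the same size would be with all its distances halved}. The constants $1/2$ and $2^\gamma$ only record how each measure reacts to halving. They cannot be improved for general distances, and the argument adapts directly to other measures and to Portrait Divergence, see Appendix~\ref{app:additional}. It would be interesting to know whether better constants hold for the particular graph distances used in practice.

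\begin{thebibliography}{8}

\bibitem[Birnbaum and Goldman(2009)]{birnbaum2009}
B.~Birnbaum and K.~J. Goldman.
An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs.
\emph{Algorithmica}, 55(1):42--59, 2009. Conference version in APPROX 2006.

\bibitem[Borodin et~al.(2017)]{borodin2017}
A.~Borodin, A.~Jain, H.~C. Lee, and Y.~Ye.
Max-sum diversification, monotone submodular functions, and dynamic updates.
\emph{ACM Transactions on Algorithms}, 13(3), 2017. arXiv:1203.6397.

\bibitem[Endres and Schindelin(2003)]{endres2003}
D.~M. Endres and J.~E. Schindelin.
A new metric for probability distributions.
\emph{IEEE Transactions on Information Theory}, 49(7):1858--1860, 2003.

\bibitem[Grinberg and Petrov(2021)]{grinberg2021}
D.~Grinberg and F.~Petrov.
A greedoid and a matroid inspired by Bhargava's $p$-orderings.
\emph{The Electronic Journal of Combinatorics}, 28(3):P3.6, 2021.

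\bibitem[Krachun and Mirgalimova(2023)]{krachun2023}
D.~Krachun and R.~Mirgalimova.
Strong greedoid structure of $r$-removed $P$-orderings.
arXiv:2309.10104, 2023.

\bibitem[Ravi et~al.(1994)]{ravi1994}
S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi.
Heuristic and special case algorithms for dispersion problems.
\emph{Operations Research}, 42(2):299--310, 1994.

\bibitem[Tamir(1991)]{tamir1991}
A.~Tamir.
Obnoxious facility location on graphs.
\emph{SIAM Journal on Discrete Mathematics}, 4(4):550--567, 1991.

\bibitem[Velikonivtsev et~al.(2024)]{velikonivtsev2024}
F.~Velikonivtsev, M.~Mironov, and L.~Prokhorenkova.
Challenges of generating structurally diverse graphs.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2409.18859.

\end{thebibliography}

\appendix

\section{Related work on greedy guarantees}\label{app:related}

In this section, we describe the earlier proofs and how they relate to ours.

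\paragraph{Average}
\citet{velikonivtsev2024} show by induction that the average distance in the output is at least half the diameter of the pool. This intermediate claim is stronger than the theorem, but its proof needs both ends of a diameter to stay candidates at every step. Without repetitions, the claim is false: for the pool $\{0,1,2,3,100\}$ on the line and $N=5$, the average distance is $40.4<50$.

For the version without repetitions, \citet{ravi1994} obtained the factor $4$, and \citet{birnbaum2009} improved it to $2$ by analyzing a family of linear programs. The simplest earlier proof that we know is due to \citet{borodin2017}, who also allow a submodular term in the objective. Even when this term is zero, their proof has several stages. It splits the current and optimal sets into three parts, applies a lemma on sums of distances three times, treats a boundary case separately, and adds four relations with multipliers that depend on the sizes of the parts. The aim is to bound the mean fitness of all unpicked optimal elements. We avoid this computation by comparing each greedy choice with a single optimal element.

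\paragraph{Bottleneck}
The standard argument, also used by \citet{velikonivtsev2024}, places disjoint balls around the optimal elements and finds at each step a ball that contains no greedy element. It is short, but it controls only the smallest distance. Inequality~\eqref{eq:half} controls every pair of optimal elements at its own scale, so it serves sums and minima equally well.

\paragraph{Energy}
The Energy proof of \citet{velikonivtsev2024} is the closest to ours. The nearest-point pairing and inequality~\eqref{eq:half} occur in its inductive step, for the last element, while its base case uses a diameter. We keep the pairing and the inequality and discard the rest.

\paragraph{Ultrametric spaces}
\citet{grinberg2021} prove that the greedy algorithm maximizes the sum of distances exactly when $D$ is an ultrametric. \citet{krachun2023} extend this to more general objectives, including sums of non-decreasing functions of the distances. Both papers project greedy elements one by one onto a competing set, and in their setting~\eqref{eq:half} holds without the factor $2$. The rule that an element is matched to itself whenever possible, which keeps $C_j$ a candidate, also appears there.

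\section{Additional results}\label{app:additional}

Nothing in this section is needed for the proof of Theorem~\ref{thm:main}.

\paragraph{Other measures}
The two inequalities in the final chain hold for every non-decreasing $\varphi$. Thus, $\Div(S)\ge\lambda\,\Div(\bar S)$ for any $\lambda>0$ such that $\varphi(t/2)\ge\lambda\varphi(t)$ for all $t \ge 0$. For example, the experiments of \citet{velikonivtsev2024} use the regularized Energy with $\varphi(t)=-1/(t+\epsilon)$. Here $\varphi(t/2)=-2/(t+2\epsilon)\ge2\varphi(t)$, so the guarantee holds with $\lambda=2$. Also, when repetitions are allowed, $\bar S$ may be a multiset: we cross out one copy at a time.

\paragraph{Other distances}
Portrait Divergence, one of the distances in the same experiments, is the Jensen--Shannon divergence of two distributions associated with the graphs. This divergence does not satisfy the triangle inequality in general, but its square root is a metric on probability distributions over a finite set~\citep{endres2003}. Nearest elements are the same for $D$ and $\sqrt D$, so we can write~\eqref{eq:half} for $\sqrt D$ and square it to get $D(C_i,C_j)\le4D(A_i,C_j)$. The same chain then gives the constants $1/4$ for Average and Bottleneck and $4^\gamma$ for Energy.

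\paragraph{Tightness}
For Average and Bottleneck, the factor $2$ is known to be tight~\citep{ravi1994,birnbaum2009}. A standard type of example, with all distances between $1$ and $2$, covers the three measures at once.

\begin{proposition}
For every $N\ge2$ and $\gamma>0$, none of the constants in Theorem~\ref{thm:main} can be improved.
\end{proposition}

\begin{proof}
Fix $0<\delta<1$ and let $\hat S$ be a disjoint union of $X$ and $Y$ with $|X|\ge|Y|=N$. Set the distance between different elements to $1+\delta$ inside $X$, to $2$ inside $Y$, and to $1$ between $X$ and $Y$. These values lie in $[1,2]$, so the triangle inequality holds.

Let $A_1\in X$. While the picked elements are distinct and lie in $X$, a new element of $X$ has strictly larger fitness than an element of $Y$ or a repeated element. Hence, $S$ consists of $N$ different elements of $X$, and
\[
\frac{\Div(S)}{\Div(Y)}=\frac{\varphi(1+\delta)}{\varphi(2)}\longrightarrow\frac{\varphi(1)}{\varphi(2)}=\lambda \qquad \text{as } \delta\to0. \qedhere
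\]
\end{proof}

A uniformly random start does not avoid this example, since $A_1\in X$ with probability tending to one as $|X|$ grows.

\end{document}
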